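\documentclass[12pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{The Minimal Variance of Set Intersection Estimation from Max Sketches with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A max sketch stores the largest hash value of a set under each of $m$ hash functions. Assuming fully random functions, Cohen, Katzir and Yehezkel computed the Cram\'er-Rao bound for estimating $\abs{A\cap B}$ from two such sketches, and attained it by Maximum Likelihood (ML). We determine how far this assumption can be weakened. Suppose that the functions are drawn independently from a worst-case real-valued $k$-independent family, and that the estimator sees only the stored maxima. For Jaccard similarity at least $\rho_0\le 1/4$, we show that $m=\Theta(\rho_0^{-1}\eps^{-2}\max\{1,\eps^{-1/(k-1)}/k\})$ is necessary and sufficient for relative error $\eps\le1/10$ with probability $2/3$, for every $k\ge2$. For large sets whose three Venn regions are in fixed positive proportions, we also find the exact asymptotic local minimax squared error. It equals the Cram\'er-Rao bound if and only if $(k!/\sqrt m)^{1/k}\to\infty$, which gives a sharp threshold at $k\sim\ln m/(2\ln\ln m)$. Above the threshold a closed-form estimator attains the bound, whereas ML can fail for $k$ as large as $0.49\ln m$.
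\end{abstract}

\section{Introduction}\label{sec:intro}

Streaming systems often compare two sets after both have been reduced to small sketches. For example, two routers may summarize the flows they forward, and a monitor may later ask how many flows crossed both. A common summary is the max sketch. Given hash functions $h_1,\ldots,h_m$ with values in $(0,1)$, the sketch of a set $A$ consists of the numbers $x_A^j=\max_{z\in A}h_j(z)$. We call the pair $(x_A^j,x_B^j)$ the $j$th \emph{register}. The problem is to estimate $n=\abs{A\cap B}$ from the $m$ registers.

Cohen, Katzir and Yehezkel \cite{CKY} derived the likelihood of the registers, computed the Cram\'er-Rao bound, and proposed the Maximum Likelihood (ML) estimator, which attains the bound asymptotically. Their likelihood assumes \emph{ideal} hashing, in which all keys receive independent values. An ideal function takes more space to store than the sets themselves. The standard substitute is a \emph{$k$-independent family}: a distribution on functions under which any $k$ distinct keys receive independent uniform values.

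Max sketches are known to be sensitive to this substitution. The usual estimate of the Jaccard similarity is the fraction of registers with $x_A^j=x_B^j$. For constant $k$ it can have a constant bias, however large $m$ is, and $k=\Theta(\log(1/\eps))$ is needed to guarantee relative bias $\eps$ \cite{Indyk,PT}. However, this is a statement about one estimator, which discards the hash values. The approach of \cite{CKY}, which uses everything in the registers, suggests a different question: what is the smallest error that \emph{any} estimator can guarantee, and for which $k$ is it still the Cram\'er-Rao bound?

We study this question in the following model. Keys come from a countably infinite universe, and hash values are real, as in \cite{CKY}. The $m$ functions are drawn independently from one $k$-independent family, where $k\ge2$. An estimator is a function of the registers. It does not see the functions that were drawn. Our estimators work for every family, while our lower bounds exhibit a bad family and hold even for estimators that know it. The contributions are as follows:
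\begin{enumerate}
\item We find the number of registers needed for relative error $\eps\le1/10$, with probability $2/3$, on sets of Jaccard similarity at least $\rho_0\le1/4$. Up to absolute constants it is
\begin{equation}\label{eq:M}
M(k,\rho_0,\eps)=\frac{1}{\rho_0\eps^2}\cdot\max\left\{1,\ \frac{\eps^{-1/(k-1)}}{k}\right\}
\end{equation}
(Theorems \ref{thm:upper} and \ref{thm:lower}). Thus pairwise independence suffices for any accuracy, at a cost of $\Theta(\rho_0^{-1}\eps^{-3})$ registers.
\item For large sets in fixed positive proportions, we find the asymptotic local minimax squared error, including its constant, as a function of $\tau=\lim(k!/\sqrt m)^{1/k}$ (Theorem \ref{thm:exact}). It equals the bound of \cite{CKY} exactly when $\tau=\infty$. When the intersection is small compared with both set differences, it exceeds that bound by a factor close to $1/(1-e^{-\tau})$.
\item In the same regime, we give a closed-form estimator whose asymptotic variance is the bound of \cite{CKY} whenever $\tau=\infty$, for example when $k\ge0.51\ln m/\ln\ln m$ (Theorem \ref{thm:efficient}). The ML estimator can miss the bound by an unbounded factor whenever $k\le0.49\ln m$ (Theorem \ref{thm:ML}).
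\end{enumerate}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:scheme} presents and analyzes the new scheme. Section \ref{sec:lower} proves the bounds that apply to all estimators, and Section \ref{sec:ML} treats the ML estimator. Section \ref{sec:conclusion} concludes. Two technical lemmas appear in the Appendix.

\section{Related Work and Previous Bounds}\label{sec:related}

Early intersection estimators combined Broder's similarity estimate \cite{Broder} with estimates of cardinalities \cite{Beyer,Dasu}. Likelihood methods were developed in \cite{CKY} for max sketches, by Ting \cite{Ting} for sketches that keep the $m$ smallest values of one function (bottom-$m$ sketches), and by Ertl \cite{Ertl} for max sketches and their discretized versions. These analyses assume ideal hashing.

Work on limited independence has concentrated on the probability that a given key attains the extreme value. Indyk \cite{Indyk} showed that $O(\log(1/\eps))$-independence makes this probability correct within a factor $1\pm\eps$, and P\u{a}tra\c{s}cu and Thorup \cite{PT} proved a matching lower bound. Recent papers extend such bounds to the event that several given keys come first \cite{CHLW,Wang}. These lower bounds do not constrain an estimator that reads the hash values. Indeed, by Eq.~(\ref{eq:M}), the ideal number of registers is reached, up to a constant, with $k=O(\log(1/\eps)/\log\log(1/\eps))$.

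Thorup \cite{Thorup} proved that bottom-$m$ sketches need only pairwise independence to estimate the similarity with $m=O(\rho_0^{-1}\eps^{-2})$, and contrasted this with the persistent bias of repeated min-wise hashing. Our results show that this bias can be removed, but that a polynomial gap between the two sketches remains for every constant $k$. Specific families, such as mixed tabulation \cite{DKRT}, can behave much better than their independence guarantees. As in \cite{PT}, our worst-case bounds do not rule this out.

Several ingredients of our proofs are known. Bar-Yossef et al.\ \cite{BJKST} count distinct elements by finding a rough scale and then controlling the probability of an empty interval by truncated inclusion-exclusion. Kane, Nelson and Woodruff \cite{KNW} showed that $O(\log(1/\eps)/\log\log(1/\eps))$-independence suffices for a related occupancy estimator. Our upper bounds apply this idea to an existing max sketch. The resulting balance of bias and variance resembles that of tail estimation \cite{HW}. Lemma \ref{lem:parity} is a form of the standard parity construction of $k$-independent distributions (see, e.g., \cite{BGP}). The main new step is to arrange such perturbations so that two different pairs of sets produce almost the same \emph{distribution} of registers. We know of no earlier lower bound that captures the cost of limited independence for all estimators on max sketches.

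\section{A Truncated Scheme for Limited Independence}\label{sec:scheme}

Under limited independence, a very large maximum has almost its ideal probability, but a small maximum need not. The new scheme therefore ignores the exact value of every maximum below a cutoff. Table \ref{table:notation} lists our notation, which extends that of \cite{CKY}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c||c|c|}\hline
value & notation & value & notation\\\hline
$\abs{A\cap B}$ & $n$ & $\abs{A\setminus B}$ & $\alpha$\\\hline
$\abs{A\cup B}$ & $u$ & $\abs{B\setminus A}$ & $\beta$\\\hline
$\abs{A}$ & $a$ & $(\alpha,\beta,n)$ & $\theta$\\\hline
$\abs{B}$ & $b$ & $(k!/\sqrt m)^{1/k}$ & $\tau_m$\\\hline
\end{tabular}
\caption{Notation}\label{table:notation}
\end{table}

In this notation, the Cram\'er-Rao bound of \cite{CKY} is $V(\theta)/m$, where
\begin{equation}\label{eq:V}
V(\theta)=u\cdot\left(\frac1n+\frac{\beta}{a^2+\alpha\beta}+\frac{\alpha}{b^2+\alpha\beta}\right)^{-1}.
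\end{equation}
Throughout, $\theta^\circ$ is a fixed triple of positive numbers whose sum is $1$. In asymptotic statements $m\to\infty$, and $k$, the sets and the family may depend on $m$.

\subsection{The Distribution of One Register}

Put $y(z)=-\ln h(z)$, an exponential variable of rate $1$. A register is equivalent to the pair
\begin{equation*}
S=\min_{z\in A}y(z),\qquad T=\min_{z\in B}y(z),
\end{equation*}
and we write $W=\min(S,T)$. By pairwise independence, distinct keys almost surely have distinct values. Hence $S=T$, $S<T$ or $S>T$ according as $W$ is attained in $A\cap B$, $A\setminus B$ or $B\setminus A$.

For $s,t\ge0$ define the quadrant $Q_{s,t}=\{S>s,\,T>t\}$. It is the event that $y(z)>r_z$ for all $z\in A\cup B$, where
\begin{equation}\label{eq:r}
r_z=s\text{ on }A\setminus B,\qquad r_z=t\text{ on }B\setminus A,\qquad r_z=\max(s,t)\text{ on }A\cap B.
\end{equation}
The sum of these thresholds is $\lambda_\theta(s,t)=\alpha s+\beta t+n\max(s,t)$. Under ideal hashing, the law $P_\theta$ of $(S,T)$ therefore satisfies $P_\theta(Q_{s,t})=e^{-\lambda_\theta(s,t)}$. This is the Marshall-Olkin distribution \cite{MO}. Its density, which is the likelihood of \cite{CKY} in our coordinates, is
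\begin{equation}\label{eq:density}
n e^{-\lambda_\theta}\ \text{ on }s=t,\qquad
\alpha b\,e^{-\lambda_\theta}\ \text{ on }s<t,\qquad
\beta a\,e^{-\lambda_\theta}\ \text{ on }s>t.
\end{equation}
The next lemma shows how much of this law survives under limited independence.

\begin{lemma}\label{lem:bonf}
For every $k$-independent family, all $s,t\ge0$ and all $x>0$:
\begin{enumerate}
\item[(a)] $\abs{\Pr(Q_{s,t})-e^{-\lambda}}\le\lambda^k/k!$, where $\lambda=\lambda_\theta(s,t)$.
\item[(b)] $\abs{\Pr(y(z)=W\le x)-(1-e^{-ux})/u}\le u^{k-1}x^k/k!$ for every $z\in A\cup B$.
\item[(c)] $\Pr(uW\le x)\le x$ and $\Pr(uW>x)\le1/x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply inclusion-exclusion to the events $y(z)\le r_z$. The partial sums of orders $k-1$ and $k$ enclose $\Pr(Q_{s,t})$. They are the same for all $k$-independent families, including the ideal one, and they differ by at most $(\sum_z r_z)^k/k!$.

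For (b), work inside the event $y(z)\le x$, and apply inclusion-exclusion to the events $y(z')<y(z)$. The partial sums of orders $k-2$ and $k-1$ are determined by $k$-independence. They differ by $\binom{u-1}{k-1}(1-e^{-x})^k/k\le u^{k-1}x^k/k!$.

Part (c) follows from Markov's and Chebyshev's inequalities, applied to the number of keys with $y(z)\le x/u$.
\end{proof}

\subsection{The New Scheme}

We view $y$ as time and, as in survival analysis, estimate each rate by a count of events divided by a waiting time.

\begin{algorithm}[A truncated scheme for set intersection]\label{alg}
The input is the $m$ registers and a parameter $L>0$.
\begin{enumerate}
\item[1)] Set the cutoff $x=LW_1$, where $W_1$ is taken from the first register. Use only the other $m-1$ registers in the remaining steps.
\item[2)] Let $F_n,F_\alpha,F_\beta$ be the fractions of registers in which $W\le x$ and, respectively, $S=T$, $S<T$, $S>T$. Let $F_a,F_b$ be the fractions in which $T<S\le x$ and $S<T\le x$, respectively.
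\item[3)] Let $X_0,X_a,X_b$ be the averages of $\min(W,x)$, of $\min(S,x)-\min(W,x)$, and of $\min(T,x)-\min(W,x)$.
\item[4)] Compute $(\widehat\alpha,\widehat\beta,\widehat n_0)=(F_\alpha,F_\beta,F_n)/X_0$, and then $\widehat n_A=F_a/X_a-\widehat\alpha$ and $\widehat n_B=F_b/X_b-\widehat\beta$.
\item[5)] Let $\widehat n$ be the mean of $\widehat n_0,\widehat n_A,\widehat n_B$ with weights proportional to $1/n$, $\beta/(a^2+\alpha\beta)$, $\alpha/(b^2+\alpha\beta)$, evaluated at $(\widehat\alpha,\widehat\beta,\widehat n_0)$. If a denominator vanishes, let $\widehat n=\widehat n_0$.
\item[6)] Return the basic estimate $\widehat n_0$ and the refined estimate $\widehat n$.
\end{enumerate}
\end{algorithm}

\subsection{The Error of the New Scheme}

We first bound the error of the basic estimate, for sets of any size.

\begin{theorem}\label{thm:upper}
Let $k\ge2$ and $0<\eps,\rho_0\le1$. Put $\Lambda=\min\{1,(\eps k!/16)^{1/(k-1)}\}$ and $L=\Lambda/20$. If $m\ge C\cdot M(k,\rho_0,\eps)$, where $C$ is an absolute constant, then $\Pr(\abs{\widehat n_0-n}\le\eps n)\ge2/3$ for every $k$-independent family and all sets with $n/u\ge\rho_0$.
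\end{theorem}
\begin{proof}
By Lemma \ref{lem:bonf}(c), $\Lambda/400\le ux\le\Lambda$ with probability at least $0.9$. Condition on such an $x$, and put $p=(1-e^{-ux})/u\ge x/2$. Summing Lemma \ref{lem:bonf}(b) over $A\cap B$, and integrating Lemma \ref{lem:bonf}(a) over $s=t\in[0,x]$, gives
\begin{equation*}
\abs{\E F_n-np}\le nx\frac{\Lambda^{k-1}}{k!}\le\frac{\eps np}{8},\qquad
\abs{\E X_0-p}\le x\frac{\Lambda^k}{k!}\le\frac{\eps p}{8}.
\end{equation*}
The variances of $F_n$ and $X_0$ are at most $2np/(m-1)$ and $p^2/(m-1)$, and $np\ge\rho_0\Lambda/800$. Suppose that $m$ exceeds a large constant times $1/(\rho_0\Lambda\eps^2)$. By Chebyshev's inequality, with probability at least $0.9$ both $F_n/(np)$ and $X_0/p$ lie in $[1-\eps/4,1+\eps/4]$, and then $\abs{\widehat n_0-n}\le\eps n$. Finally, $k!\ge(k/e)^{k-1}$ implies $1/(\rho_0\Lambda\eps^2)\le16e\cdot M(k,\rho_0,\eps)$.
\end{proof}

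When $\tau_m\to\infty$ the cutoff can grow, and the refined estimate loses nothing.

\begin{theorem}\label{thm:efficient}
Suppose that $\tau_m\to\infty$ and $\theta/u\to\theta^\circ$, and put $L=\tau_m^{1/3}$. For every sequence of $k$-independent families, $\sqrt m\,(\widehat n-n)/u\to\mathcal N(0,V(\theta^\circ))$ in distribution.
\end{theorem}
\begin{proof}
Multiply all values $y$ by $u$ and divide all sizes by $u$, so that $u=1$. By Lemma \ref{lem:bonf}(c), $\sqrt L\le x\le L^2$ with probability tending to $1$. We may therefore fix any sequence of cutoffs in this range. Since $k\ge\tau_m\to\infty$,
\begin{equation}\label{eq:small}
x^4\cdot x^k/k!\le\tau_m^{(8-k)/3}\,m^{-1/2}=o(m^{-1/2}).
\end{equation}

Consider the five residuals
\begin{equation*}
F_n-nX_0,\quad F_\alpha-\alpha X_0,\quad F_\beta-\beta X_0,\quad F_a-aX_a,\quad F_b-bX_b.
\end{equation*}
Note that $F_a+F_n+F_\alpha$ is the fraction of registers with $S\le x$, and similarly for $F_b$. Under ideal hashing all five residuals have mean zero, because an exponential variable $Y$ of rate $r$ satisfies $\Pr(Y\le x)=r\E\min(Y,x)$. By Lemma \ref{lem:bonf}(a,b) and Eq.~(\ref{eq:small}), their actual means are $o(m^{-1/2})$. Also, $\E\min(S,x)^4\le24/a^4+x^{k+4}/k!$, and similarly for $T$. Thus the contribution of one register has a bounded fourth moment.

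By Lemma \ref{lem:bonf}, $(S,T)$ converges in distribution to $P_{\theta^\circ}$, and $\Pr(S=T)\to P_{\theta^\circ}(S=T)$. In any subsequential limit of $(S,T,\operatorname{sign}(S-T))$, the third coordinate is the correct sign off the diagonal. It is zero with probability $P_{\theta^\circ}(S=T)$, so it is also correct on the diagonal. Hence the covariances of the one-register residuals converge to their values under $P_{\theta^\circ}$ with $x=\infty$.

Under that law, $W$ is exponential of rate $1$ and independent of $\operatorname{sign}(S-T)$. Given $W$, the gap $\abs{S-T}$ is exponential of rate $a$ if $S>T$, and of rate $b$ if $S<T$. It follows that the five residuals are uncorrelated, with variances $n,\alpha,\beta,\beta,\alpha$. Also, $X_0,X_a,X_b$ converge in probability to $1,\beta/a,\alpha/b$. All these values are taken at $\theta^\circ$.

By Lyapunov's and Slutsky's theorems, the errors of $\widehat n_0,\widehat n_A,\widehat n_B$, multiplied by $\sqrt m$, converge to independent centered normal variables with variances
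\begin{equation*}
n,\qquad \frac{a^2}{\beta}+\alpha,\qquad\frac{b^2}{\alpha}+\beta.
\end{equation*}
The weights in Step 5 converge in probability to the reciprocals of these variances, which yields Eq.~(\ref{eq:V}).
\end{proof}

\section{Lower Bounds for All Estimators}\label{sec:lower}

We now show that neither the number of registers in Theorem \ref{thm:upper} nor the independence in Theorem \ref{thm:efficient} can be improved.

\subsection{Preliminaries}

Our hash families are perturbations of the ideal one, built from the following function.

\begin{lemma}\label{lem:parity}
Consider a finite set of at least $K$ ideally hashed keys, with thresholds $r_z>0$. Let $I=\{z:y(z)\le r_z\}$, $q_z=e^{r_z}-1$ and $q=\sum_zq_z$. There is a function $\xi(I)$ such that:
\begin{enumerate}
\item[(a)] $\xi(\emptyset)=1$, $(-1)^{\abs I}\xi(I)\ge0$, and $\xi(I)=0$ when $\abs I>K$.
\item[(b)] Given the values of any $K-1$ keys, $\xi$ has conditional mean zero.
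\item[(c)] If there are $\beta$ keys, all with threshold $x$, then $\abs{\xi(I)}\le(K/(\beta x))^{\abs I}$.
\item[(d)] If $q>K\max_zq_z$, then $\abs{\xi}\le K!\,e^q/(q-K\max_zq_z)^K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_j=0$ for $j<0$. Define
\begin{equation*}
\xi(I)=(-1)^{\abs I}\,\frac{e_{K-\abs I}(q_z:z\notin I)}{e_K(q_z:\text{all }z)}.
\end{equation*}
Part (a) is immediate. The probability of $I$ is proportional to $\prod_{z\in I}q_z$. Hence $\xi(I)\Pr(I)$ is a linear combination, over sets $U$ of $K$ keys, of the functions $(-1)^{\abs I}\one[I\subseteq U]$. Each $U$ contains a key on which we do not condition, and toggling its membership in $I$ reverses the sign. This proves (b).

In (c), $\abs{\xi(I)}=(e^x-1)^{-\abs I}\prod_{0\le i<\abs I}\frac{K-i}{\beta-i}$ for $\abs I\le K$, and each fraction is at most $K/\beta$. In (d), the numerator of $\xi$ is at most $e^q$, and choosing $K$ distinct keys one at a time gives $K!\,e_K\ge(q-K\max_zq_z)^K$.
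\end{proof}

We also use the following form of the H\'ajek-Le Cam local asymptotic minimax theorem \cite{Hajek,LY}.

\begin{lemma}\label{lem:LAM}
Let $P$ be a probability measure, let $g\in L^2(P)$ be nonzero with mean zero, and let $\gamma>0$. There is a finite set $\mathcal Z\subset\mathbb R$ with the following property. Suppose that for every $\zeta\in\mathcal Z$ the probability measures $P_{m,\zeta}$ satisfy $dP_{m,\zeta}/dP=1+\zeta g/\sqrt m+o(m^{-1/2})$ in $L^2(P)$. Then all estimators $\widehat\zeta_m$ based on $m$ independent samples from $P_{m,\zeta}$ satisfy
\begin{equation*}
\liminf_{m\to\infty}\ \max_{\zeta\in\mathcal Z}\ \E(\widehat\zeta_m-\zeta)^2\ge\norm g^{-2}-\gamma.
\end{equation*}
\end{lemma}

\subsection{The Optimal Number of Registers}

The next theorem matches Theorem \ref{thm:upper}. In its proof, a few keys are moved from $A\setminus B$ to $A\cap B$. We split the effect of this move into dyadic scales, and cancel all but the smallest scales using the keys of $B\setminus A$.

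\begin{theorem}\label{thm:lower}
Let $k\ge2$, $0<\eps\le1/10$ and $0<\rho_0\le1/4$. There are a $k$-independent family and two pairs of sets with $n/u\ge\rho_0$, such that any estimator satisfying $\Pr(\abs{\widehat n-n}\le\eps n)\ge2/3$ on both pairs needs $m\ge c\cdot M(k,\rho_0,\eps)$. Here $c>0$ is an absolute constant, and the sets can be arbitrarily large.
\end{theorem}
\begin{proof}
Choose positive integers $n,d$ and $\beta\ge k$, as large as desired, such that $n/(2\beta+n)\in[\rho_0,1.2\rho_0]$ and $\delta=d/n\in[3\eps,4\eps]$. Then $n/\beta\le\min\{1,4\rho_0\}$. The two pairs use disjoint keys and have sizes
\begin{equation*}
\theta_0=(\beta,\beta,n),\qquad\theta_1=(\beta-d,\beta,n+d).
\end{equation*}
They are hashed independently of each other, and all other keys are hashed ideally. No answer is correct for both pairs, so a successful estimator forces total variation distance at least $1/3$ between the two laws of the $m$ registers. Put $\Lambda=256k\delta^{1/(k-1)}$. It suffices to show that this distance requires
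\begin{equation}\label{eq:goal}
m\cdot\delta^2\,\frac n\beta\,\min\{1,\Lambda\}=\Omega(1).
\end{equation}

Let $Z$ and $Y$ be the minima of $y$ on $A\cap B$ and on $B\setminus A$, so that $T=\min(Y,Z)$. Let $\mu_j$ be the ideal law of $(S,Z)$ for pair $j$, and let $\nu$ be the ideal law of the $\beta$ values on $B\setminus A$. In both pairs, $S$ has rate $a=\beta+n$. Independently of $S$, the gap $Z-S$ is zero with probability $(n+jd)/a$, and is otherwise exponential of rate $n+jd$. The likelihood ratio of $\mu_1$ to $\mu_0$, based on observing $(S,\min(Z,x))$, is therefore
\begin{equation*}
\ell_x=\begin{cases}
1 & x\le S,\\
1+\delta & S=Z<x,\\
(1-d/\beta)(1+\delta)e^{-d(Z-S)} & S<Z<x,\\
(1-d/\beta)e^{-d(x-S)} & S<x\le Z.
\end{cases}
\end{equation*}
In particular,
\begin{equation}\label{eq:ell}
-(d/\beta)\one[S<x]-dx\ \le\ \ell_x-1\ \le\ \delta\,\one[Z<x].
\end{equation}
Under $\mu_0$ we have $\Pr(S<x)\le2\beta x$ and $\Pr(Z<x)\le nx$, and hence
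\begin{equation}\label{eq:moments}
\E[\ell_x\mid S]=1,\qquad\E\abs{\ell_x-1}\le4dx,\qquad\E(\ell_x-1)^2\le\delta^2nx(5+2nx).
\end{equation}

Recall that the $\chi^2$-divergence does not increase under a mapping, and that if two laws have divergence $\chi^2$, their $m$-fold products are within total variation distance $\frac12\sqrt{(1+\chi^2)^m-1}$.

If $\Lambda\ge1$, use ideal hashing. A register is a function of $(S,\min(Z,Y),Y)$, and $Y$ has rate $\beta$. By Eq.~(\ref{eq:moments}), the divergence for one register is at most $\E(\ell_Y-1)^2\le9\delta^2n/\beta$, which gives Eq.~(\ref{eq:goal}). From now on $\Lambda<1$, so $k\delta<1/256$.

\medskip\noindent\emph{Step 1: The scales.}
Let $J\ge0$ be the largest integer with $64k\delta\cdot2^{J(k-1)}\le1$. Put
\begin{equation*}
x_{-1}=\frac1{32d},\qquad x_i=\frac{k}{2^i\beta}\quad(0\le i\le J).
\end{equation*}
This sequence is decreasing. The maximality of $J$ and $(64k)^{1/(k-1)}\le128$ give $\beta x_J\le\Lambda$.

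Let $\mu_*=\mu_1/\ell_{x_{-1}}$. This probability measure gives $(S,\min(Z,x_{-1}))$ the same law as $\mu_0$ does, so Eq.~(\ref{eq:moments}) holds under $\mu_*$ for $x\le x_{-1}$. Since $\ell_{x_{-1}}\ge0.9$ and $\mu_1\le(1+\delta)\mu_0$, both $\mu_0$ and $\mu_1$ are at least $\mu_*/2$.

For $0\le i\le J$ let $g_i=\ell_{x_{i-1}}-\ell_{x_i}$. Then
\begin{equation}\label{eq:g}
g_i=0\ \text{ when }Z<x_i,\qquad\E_{\mu_*}[g_i\mid S]=0.
\end{equation}
The positive and negative parts $g_i^+,g_i^-$ thus have a common $\mu_*$-mean, denoted $\bar g_i$. By Eq.~(\ref{eq:ell}), $\abs{g_i}\le2\delta+dx_{i-1}$. Together with Eq.~(\ref{eq:moments}), this yields
\begin{equation}\label{eq:gbounds}
\abs{g_0}\le\tfrac14,\qquad\abs{g_i}\le2k\delta\ \text{ and }\ \bar g_i\le6dx_i\le6k\delta\,2^{-i}\quad(i\ge1).
\end{equation}

\medskip\noindent\emph{Step 2: The family.}
Let $\xi_i$ be the function of Lemma \ref{lem:parity} for the keys of $B\setminus A$, with threshold $x_i$ and $K=k$. By parts (a) and (c) of that lemma,
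\begin{equation*}
-2^{i(k-1)}\le(-1)^k\xi_i\le2^{ik}.
\end{equation*}
Define
\begin{equation*}
\Delta^\pm=\sum_{i=0}^J(g_i^\pm-\bar g_i)\,(-1)^k\xi_i.
\end{equation*}
By Eq.~(\ref{eq:gbounds}), term $0$ is at least $-1/4$, and term $i\ge1$ is at least
\begin{equation*}
-2k\delta\cdot2^{i(k-1)}-6k\delta\,2^{-i}\cdot2^{ik}=-8k\delta\cdot2^{i(k-1)}.
\end{equation*}
The choice of $J$ now gives $\Delta^\pm\ge-1/2$. Name these two functions $\Delta_0$ and $\Delta_1$, in the order for which $\Delta_0-\Delta_1=\sum_ig_i\xi_i$.

For pair $j$, draw $(S,Z)$ and the values on $B\setminus A$ from
\begin{equation}\label{eq:family}
\mu_j\otimes\nu+\Delta_j\cdot(\mu_*\otimes\nu).
\end{equation}
Then draw the values on $A$ from their ideal conditional law given $(S,Z)$. The measure in Eq.~(\ref{eq:family}) is nonnegative, and its first term produces ideal hashing. Its second term has zero marginal on any $k$ keys. Indeed, if fewer than $k$ of them lie in $B\setminus A$, this follows from Lemma \ref{lem:parity}(b). Otherwise none of them lies in $A$, and it follows from $\E_{\mu_*}[g_i^\pm-\bar g_i]=0$. We have therefore defined a $k$-independent family.

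\medskip\noindent\emph{Step 3: The registers.}
For pair $1$, the density of Eq.~(\ref{eq:family}) with respect to $\mu_*\otimes\nu$ is
\begin{equation*}
\ell_{x_{-1}}+\Delta_1=\ell_{x_J}+\Delta_0+\sum_{i=0}^Jg_i(1-\xi_i).
\end{equation*}
The product $g_i(1-\xi_i)$ is nonzero only when $Y\le x_i\le Z$, and then $T=Y$. For every bounded $\varphi$, Eq.~(\ref{eq:g}) gives
\begin{equation*}
\E_{\mu_*\otimes\nu}[\varphi(S,T)g_i(1-\xi_i)]=\E_{\mu_*\otimes\nu}[\varphi(S,Y)g_i(1-\xi_i)]=0.
\end{equation*}
The register of pair $1$ thus has the law induced by the density $\ell_{x_J}+\Delta_0$. Let $P_*$ be the register law induced by the density $1+\Delta_0$. The $\chi^2$-divergence of the former from $P_*$ is at most
\begin{equation*}
\E_{\mu_*\otimes\nu}\left[\frac{(\ell_{x_J}-1)^2}{1+\Delta_0}\right]\le2\delta^2nx_J(5+2nx_J)\le14\,\delta^2\frac n\beta\Lambda.
\end{equation*}
The register law of pair $0$ differs from $P_*$ by the image of $(\mu_0-\mu_*)\otimes\nu$. The event $Y\le x_{-1}$ contributes nothing to this image, since on it the register is a function of $(S,\min(Z,x_{-1}),Y)$. These two laws are therefore within total variation distance
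\begin{equation*}
\Pr(Y>x_{-1})=e^{-\beta/(32d)}\le6(32d/\beta)^3=O\Big(\delta^2\frac n\beta\Lambda\Big),
\end{equation*}
and their $m$-fold products are within $m$ times this distance. The triangle inequality through the $m$-fold product of $P_*$ proves Eq.~(\ref{eq:goal}).
\end{proof}

The two pairs have the same union size, so the bound also holds for estimating the Jaccard similarity with relative error $\eps$.

\subsection{The Optimal Variance}\label{sub:exact}

We next determine the leading constant. Fix $\theta^\circ=(\alpha^\circ,\beta^\circ,n^\circ)$ and a sequence of scales $N\ge m$. Define the local minimax risk
\begin{equation*}
R_m(c)=\sup_{\text{family}}\ \inf_{\widehat n}\ \sup_{A,B}\ \frac{m}{N^2}\,\E(\widehat n-n)^2.
\end{equation*}
The first supremum is over $k$-independent families, and the second is over pairs of sets with $\abs{\theta/N-\theta^\circ}\le c/\sqrt m$. Estimators may be biased. From now on we multiply all values $y$ by $N$ and divide all sizes by $N$, which preserves the formulas for $P_\theta$.

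Write $P^\circ=P_{\theta^\circ}$ and $\lambda^\circ=\lambda_{\theta^\circ}$. Norms and inner products are those of $L^2(P^\circ)$. By Eq.~(\ref{eq:density}), the map $\theta\mapsto dP_\theta/dP^\circ$ is differentiable in $L^2(P^\circ)$ at $\theta^\circ$. Its derivative in direction $v\in\mathbb R^3$ is the score $\sigma_v$, which satisfies
\begin{equation}\label{eq:score}
\langle\sigma_v,\one_{Q_{s,t}}\rangle=-\lambda_v(s,t)\,e^{-\lambda^\circ(s,t)}.
\end{equation}

The error in Lemma \ref{lem:bonf}(a) equals $(\lambda/\tau_m)^k/\sqrt m$. This suggests that only quadrants with $\lambda<\tau_m$ carry reliable information. For $0<\tau\le\infty$, let $\mathcal R_\tau$ be the closed span of the indicators $\one_{Q_{s,t}}$ with $\lambda^\circ(s,t)\le\tau$, and let $\Pi_\tau$ be the orthogonal projection onto $\mathcal R_\tau$. Define the symmetric matrix $\F_\tau$ by $v^{\mathsf T}\F_\tau v=\norm{\Pi_\tau\sigma_v}^2$. It is positive definite by Eq.~(\ref{eq:score}). Put
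\begin{align}\label{eq:Vtau}
V_\tau&=(\F_\tau^{-1})_{3,3}=\max_{v:\,v_3=1}\norm{\Pi_\tau\sigma_v}^{-2}\nonumber\\
&=\min\{\norm\varphi^2:\varphi\in\mathcal R_\tau,\ \langle\varphi,\sigma_v\rangle=v_3\text{ for all }v\},
\end{align}
where the equalities are elementary linear algebra, and put $V_0=\infty$.

Since $\mathcal R_\infty=L^2(P^\circ)$, the matrix $\F_\infty$ is the Fisher information, and $V_\infty=V(\theta^\circ)$. Lemma \ref{lem:V} in the Appendix shows that $V_\tau$ is continuous in $\tau$, that $V_\tau>V_\infty$ for finite $\tau$, and that
\begin{equation}\label{eq:sandwich}
\frac{(1/n^\circ+1/\alpha^\circ+1/\beta^\circ)^{-1}}{1-e^{-\tau}}\ \le\ V_\tau\ \le\ \frac{n^\circ}{1-e^{-\tau}}.
\end{equation}
In particular, $V_\tau/V_\infty\to1/(1-e^{-\tau})$ as $n^\circ/\min(\alpha^\circ,\beta^\circ)\to0$.

To prove that the other quadrants are useless, we need to alter the register law on them. Call a signed measure $D$ on pairs $(S,T)$ \emph{balanced at $(s,t)$} if it is concentrated on $Q_{s,t}$, its $T$-marginal is zero when $s>0$, and its $S$-marginal is zero when $t>0$.

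\begin{lemma}\label{lem:hide}
Suppose that $\theta$ is bounded, that $k,s,t=O(\log m)$, and that $\lambda=\lambda_\theta(s,t)$ is bounded away from zero. Let $D$ be balanced at $(s,t)$, with $\abs D\le CP_\theta$. For large $m$ there is a function $\Delta$ of the values on $A\cup B$ such that, under ideal hashing:
\begin{enumerate}
\item[(a)] Given the values of any $k$ keys, $\Delta$ has conditional mean zero.
\item[(b)] $\E[\Delta\,\varphi(S,T)]=\int\varphi\,dD$ for every bounded $\varphi$.
\item[(c)] $\abs\Delta\le2C(k+1)!\,e^\lambda/\lambda^{k+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the thresholds of Eq.~(\ref{eq:r}). For each key let $y'(z)$ and $y''(z)-r_z$ be independent ideal values, and put $I=\{z:y'(z)\le r_z\}$. Let $y=y'$ on $I$ and $y=y''$ elsewhere. By memorylessness, $y$ is ideal. The register $(S'',T'')$ of $y''$ has the law $P_\theta$ conditioned on $Q_{s,t}$. Let $f=dD/dP_\theta$, and let $\xi$ be the function of Lemma \ref{lem:parity} for the keys with $r_z>0$ and $K=k+1$. Define
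\begin{equation*}
\Delta=\E[\xi(I)f(S'',T'')\mid y].
\end{equation*}
Part (a) follows from Lemma \ref{lem:parity}(b), by conditioning on all of $y''$ and on $k$ values of $y'$.

For (b), the event $I=\emptyset$ has probability $P_\theta(Q_{s,t})$, and on it $\xi=1$ and $(S,T)=(S'',T'')$. It therefore contributes $\int\varphi\,dD$. Now fix $y'$ with $I\ne\emptyset$. Since $y'<y''$ on $I$,
\begin{equation*}
S=\min\big(S'',\min_{I\cap A}y'\big),\qquad T=\min\big(T'',\min_{I\cap B}y'\big).
\end{equation*}
Either some key of $I\cap A$ has $y'\le s$, or some key of $I\cap B$ has $y'\le t$. In the first case $s>0$, the value of $S$ is determined by $y'$, and $T$ depends on $y''$ only through $T''$. The contribution is zero because the $T$-marginal of $D$ is zero. The second case is symmetric.

For (c), after rescaling we have $q_z=e^{r_z/N}-1$. Since $N\ge m$, both $q-\lambda$ and $K\max_zq_z$ are $O(\log^2m/m)$. Lemma \ref{lem:parity}(d) gives the bound.
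\end{proof}

We can now identify the optimal variance.

\begin{theorem}\label{thm:exact}
Let $\theta^\circ$ have positive entries, let $N\ge m$, and suppose that $\tau_m\to\tau\in[0,\infty]$. Then
\begin{equation*}
\lim_{c\to\infty}\liminf_{m\to\infty}R_m(c)=\lim_{c\to\infty}\limsup_{m\to\infty}R_m(c)=V_\tau.
\end{equation*}
\end{theorem}
\begin{proof}
\emph{The upper bound.} We may assume that $\tau>0$, so $k\to\infty$. Fix $0<\tau'<\tau$ and $\gamma>0$. There is a finite linear combination $\varphi$ of quadrant indicators with $\lambda^\circ\le\tau'$ such that
\begin{equation*}
\E_{P^\circ}\varphi=0,\qquad\langle\varphi,\sigma_v\rangle=v_3\ \text{ for all }v,\qquad\norm\varphi^2\le V_{\tau'}+\gamma.
\end{equation*}
To obtain it, approximate the minimizer in Eq.~(\ref{eq:Vtau}), restore the three linear constraints by a small correction, and subtract the mean. The correction exists because $\F_{\tau'}$ is nonsingular.

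Estimate $n$ by $n^\circ+\frac1m\sum_j\varphi(S_j,T_j)$. For $\abs{\theta-\theta^\circ}\le c/\sqrt m$, Taylor's theorem gives $\E_{P_\theta}\varphi=n-n^\circ+O(1/m)$. By Lemma \ref{lem:bonf}(a), limited independence changes the probability of each quadrant in $\varphi$ by at most $(\lambda/\tau_m)^k/\sqrt m=o(m^{-1/2})$. The bias is thus $o(m^{-1/2})$. Since $\varphi^2$ is also a finite combination of quadrant indicators and $k\to\infty$, the same lemma shows that the variance of $\varphi$ tends to $\norm\varphi^2$. Both estimates are uniform in the family and the sets, so $\limsup_m R_m(c)\le V_{\tau'}+\gamma$. Let $\gamma\to0$ and $\tau'\uparrow\tau$.

\medskip\noindent\emph{The lower bound.} First let $\tau<\infty$, which implies $k=O(\log m)$. Fix $\tau<\tau''<\tau'<\infty$ and a small $\gamma>0$. Let $v$ attain the maximum in Eq.~(\ref{eq:Vtau}) for $\tau'$, and put $\psi=\sigma_v-\Pi_{\tau'}\sigma_v$. We build a family that cancels this part of the score.

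Lemma \ref{lem:grid} in the Appendix provides signed measures $D_\theta$, for $\theta$ near $\theta^\circ$, whose densities $dD_\theta/dP^\circ$ converge in $L^2$, as $\theta\to\theta^\circ$, to a function $\psi'$ with $\norm{\psi'-\psi}\le\gamma$. Each $D_\theta$ is a sum of a fixed number of measures that are bounded by $O(P_\theta)$ and balanced at fixed points with $\lambda^\circ>\tau''$. Apply Lemma \ref{lem:hide} to each summand and add the results. The resulting function $\Delta_\theta$ satisfies
\begin{equation*}
\abs{\Delta_\theta}=O\left(\frac{(k+1)!}{(\tau'')^{k+1}}\right)=O\big(k(\tau_m/\tau'')^k\sqrt m\big)=o(\sqrt m).
\end{equation*}
The last equality holds because $\tau<\tau''$ and either $k\to\infty$ or $\tau_m\to0$.

Put $g=\sigma_v-\psi'$, so that $\norm g$ is within $\gamma$ of $V_{\tau'}^{-1/2}$, and take $\mathcal Z$ from Lemma \ref{lem:LAM}. For each $\zeta\in\mathcal Z$ choose a pair of sets with
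\begin{equation*}
\theta=\theta^\circ+\zeta v/\sqrt m+O(1/N),
\end{equation*}
using disjoint keys for different $\zeta$. Hash this pair with density $1-\zeta\Delta_\theta/\sqrt m$ relative to ideal hashing, independently of the other pairs, and hash all remaining keys ideally. For large $m$ these densities are positive, and the family is $k$-independent. The register law of pair $\zeta$ is $P_\theta-\zeta D_\theta/\sqrt m$. Its density with respect to $P^\circ$ is $1+\zeta g/\sqrt m+o(m^{-1/2})$ in $L^2$.

An estimator $\widehat n$ yields $\widehat\zeta=\sqrt m(\widehat n-n^\circ)$, with $\widehat\zeta-\zeta=\sqrt m(\widehat n-n)+o(1)$. By Lemma \ref{lem:LAM}, for all large $c$,
\begin{equation*}
\liminf_{m\to\infty} R_m(c)\ge\big(V_{\tau'}^{-1/2}+\gamma\big)^{-2}-\gamma.
\end{equation*}
Let $\gamma\to0$ and $\tau'\downarrow\tau$, using Eq.~(\ref{eq:sandwich}) if $\tau=0$. For $\tau=\infty$, apply Lemma \ref{lem:LAM} in the same way with ideal hashing and $g=\sigma_v$.
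\end{proof}

\begin{corollary}\label{cor}
For positive $\theta^\circ$ and $N\ge m$, we have $\lim_c\limsup_mR_m(c)=V(\theta^\circ)$ if and only if $\tau_m\to\infty$. If $k\sim\kappa\ln m/\ln\ln m$, this limit is $V(\theta^\circ)$ for $\kappa>1/2$ and is infinite for $0<\kappa<1/2$.
\end{corollary}
\begin{proof}
If $\tau_m\not\to\infty$, apply Theorem \ref{thm:exact} along a subsequence with a finite limit $\tau$, and use $V_\tau>V_\infty$. For the second claim, Stirling's formula gives $\ln\tau_m=(1-1/(2\kappa)+o(1))\ln\ln m$.
\end{proof}

\section{An Analysis of the Maximum Likelihood Estimator}\label{sec:ML}

Let $\widehat n_{\mathrm{ML}}$ be the estimator of \cite{CKY}, obtained by maximizing the ideal likelihood over $\theta$. It does not truncate the registers, and as a result it needs more independence than Algorithm \ref{alg}.

\begin{theorem}\label{thm:ML}
Suppose that $u\ge m$, $\theta/u\to\theta^\circ$ and $2\le k\le0.49\ln m$. There are $k$-independent families under which $\sqrt m\,\abs{\widehat n_{\mathrm{ML}}-n}/u\to\infty$ in probability.
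\end{theorem}
\begin{proof}
Rescale with $N=u$. By Eq.~(\ref{eq:density}), the likelihood depends on the registers only through the average $\widehat G$ of the vector
\begin{equation*}
G=\big(\one[S=T],\ \one[S<T],\ \one[S>T],\ S,\ T,\ \max(S,T)\big).
\end{equation*}
Put $G(\theta)=\E_{P_\theta}G$. For $\widehat G$ near $G(\theta^\circ)$, the log-likelihood has a negative definite Hessian, and for $\widehat G=G(\theta)$ it is maximized at $\theta$. By the implicit function theorem, $\widehat n_{\mathrm{ML}}=\Psi(\widehat G)$ near $G(\theta^\circ)$, where $\Psi$ is smooth and $\Psi(G(\theta))=n$.

Let $\theta'=\theta+\eta(1,1,-1)$ for a small constant $\eta>0$. The laws $P_{\theta'}$ and $P_\theta$ have the same marginals, and $P_{\theta'}\le2P_\theta$. Put $x=k+1$, and let $D$ be the translate of $P_{\theta'}-P_\theta$ by $(x,x)$. It is balanced at $(x,x)$, and $\abs D\le e^xP_\theta$. Lemma \ref{lem:hide} gives a function $\Delta$ with
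\begin{equation*}
\abs\Delta\le2e^{2x}x!/x^x\le6\sqrt x\,e^x.
\end{equation*}
Put $\gamma=e^{-x}/(6\sqrt x)$. The density $1+\gamma\Delta$ lies in $[0,2]$ and defines a $k$-independent family. Under this family,
\begin{equation*}
\widehat G=G(\theta)+\gamma\big(G(\theta')-G(\theta)\big)+O_P(m^{-1/2}).
\end{equation*}
Since $\Psi(G(\theta'))-\Psi(G(\theta))=-\eta$, Taylor's theorem yields
\begin{equation*}
\widehat n_{\mathrm{ML}}-n=-\gamma\big(\eta+O(\eta^2)\big)+O_P(m^{-1/2}).
\end{equation*}
Finally, $k\le0.49\ln m$ implies $\gamma\sqrt m\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined what worst-case $k$-independent hashing costs when an intersection size is estimated from the values in two max sketches. Any $k\ge2$ allows arbitrarily small error, but constant $k$ requires polynomially more registers than ideal hashing. For large sets in fixed positive proportions, the minimal variance of \cite{CKY} remains attainable with $k=(1/2+o(1))\ln m/\ln\ln m$, and the constant $1/2$ cannot be lowered. Our analysis uses the mutual independence of the $m$ functions, so it does not cover stochastic averaging, in which the registers share their hash functions. It also leaves open how much an estimator could gain by evaluating the hash functions themselves.

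\appendix
\section*{Appendix}

We use the notation of Section \ref{sub:exact}. Both lemmas rely on the fact that
\begin{equation}\label{eq:diag}
\one[x<S=T\le x']\in\mathcal R_\tau\qquad\text{for }0\le x<x'\le\tau.
\end{equation}
Indeed, this function is an $L^2$ limit of sums of indicators of small squares along the diagonal. Each such indicator is a combination of four quadrant indicators with $\lambda^\circ\le x'$.

\begin{lemma}\label{lem:V}
The function $V_\tau$ is continuous on $(0,\infty]$ and satisfies Eq.~(\ref{eq:sandwich}). Moreover, $V_\tau>V_\infty$ for finite $\tau$.
\end{lemma}
\begin{proof}
We omit the superscript from the entries of $\theta^\circ$.

\emph{Continuity.} As $\tau\to\infty$, the projections $\Pi_\tau$ converge strongly to the identity. For finite $\tau$ it suffices to show that $\F_\tau\preceq\F_{r\tau}\preceq r^2\F_\tau$ for $r>1$. The first inequality is clear. For the second, let $(S_1,T_1)\sim P^\circ$ and $(S_2,T_2)\sim P_{(1-1/r)\theta^\circ}$ be independent. Then
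\begin{equation*}
(S,T)=(\min(rS_1,S_2),\min(rT_1,T_2))
\end{equation*}
has law $P^\circ$. Put $g=r\,\E[(\Pi_\tau\sigma_v)(S_1,T_1)\mid S,T]$. If $\lambda^\circ(s,t)\le r\tau$, Eq.~(\ref{eq:score}) gives
\begin{equation*}
\langle g,\one_{Q_{s,t}}\rangle=-r\lambda_v(s/r,t/r)\,e^{-\lambda^\circ(s,t)/r}\,e^{-(1-1/r)\lambda^\circ(s,t)}=\langle\sigma_v,\one_{Q_{s,t}}\rangle.
\end{equation*}
Hence $\norm{\Pi_{r\tau}\sigma_v}=\norm{\Pi_{r\tau}g}\le\norm g\le r\norm{\Pi_\tau\sigma_v}$.

\emph{Strictness.} For $\tau=\infty$, the unique minimizer in Eq.~(\ref{eq:Vtau}) is a score $\sigma_v$ with $v\ne0$. On each side of the diagonal, $\sigma_v$ is a constant minus $\lambda_v(S,T)$, so it is not constant on any quadrant. For finite $\tau$, every function in $\mathcal R_\tau$ is almost surely constant on $Q_{\tau/a,\tau/b}$. The minimizer is therefore not in $\mathcal R_\tau$, and $V_\tau>V_\infty$.

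\emph{The bounds.} Let $\tau$ be finite; the case $\tau=\infty$ follows by continuity. Put $p=1-e^{-\tau}$ and
\begin{equation*}
\varphi_n=\one[S=T,\ W\le\tau]-n\min(W,\tau).
\end{equation*}
Define $\varphi_\alpha$ and $\varphi_\beta$ in the same way, using $S<T$ with rate $\alpha$, and $S>T$ with rate $\beta$. The sign of $S-T$ is independent of $W$, and $\E\min(W,\tau)^2=2\E[W\one[W\le\tau]]$. Expanding the products shows that the three functions are orthogonal, with squared norms $np,\alpha p,\beta p$.

By Eq.~(\ref{eq:diag}), $\varphi_n\in\mathcal R_\tau$. Its mean under $P_{\theta^\circ+v}$ is $v_3\cdot\E_{P_{\theta^\circ+v}}\min(W,\tau)$, so $\langle\varphi_n,\sigma_v\rangle=pv_3$. Taking $\varphi=\varphi_n/p$ in Eq.~(\ref{eq:Vtau}) gives $V_\tau\le n/p$.

Now take $v=(-1,-1,1)$ and $g=\varphi_n/n-\varphi_\alpha/\alpha-\varphi_\beta/\beta$. By Eq.~(\ref{eq:density}),
\begin{align*}
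&\sigma_v=\one[S=T]/n-\one[S<T]/\alpha-\one[S>T]/\beta+W,\\
&\sigma_v-g=\one[W>\tau]\cdot\sigma_v(S-\tau,T-\tau).
\end{align*}
Direction $v$ preserves $a$ and $b$, so both marginals of $\sigma_vP^\circ$ vanish. By memorylessness, $(\sigma_v-g)P^\circ$ is balanced at $(\tau,\tau)$. It therefore gives zero mass to every quadrant with $\min(s,t)\le\tau$, which includes those with $\lambda^\circ\le\tau$. Thus $\norm{\Pi_\tau\sigma_v}^2\le\norm g^2=p(1/n+1/\alpha+1/\beta)$, and Eq.~(\ref{eq:Vtau}) gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $0<\tau''<\tau'<\infty$ and $\gamma>0$, and let $\psi\in L^2(P^\circ)$ be orthogonal to $\mathcal R_{\tau'}$. There are signed measures $D_\theta$, defined for $\theta$ near $\theta^\circ$, such that:
\begin{enumerate}
\item[(a)] As $\theta\to\theta^\circ$, $dD_\theta/dP^\circ$ converges in $L^2(P^\circ)$ to a function $\psi'$ with $\norm{\psi'-\psi}\le\gamma$.
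\item[(b)] $D_\theta$ is a finite sum of measures $D$ with $\abs D\le CP_\theta$, each balanced at a point with $\lambda^\circ>\tau''$. The number of summands, the points and $C$ do not depend on $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a large integer $j$ put $\eta=2^{-j}$ and $J=j2^j$. Let $U_i=(i\eta,(i+1)\eta]$ for $0\le i<J$, and $U_J=(j,\infty)$. Define a probability measure $\omega_{il}$ on $U_i\times U_l$ as follows. For $i=l=J$, it is $P_\theta$ conditioned on this set. Otherwise the coordinates are independent. A coordinate in a bounded interval is uniform. A coordinate in $U_J$ is $j$ plus an exponential variable, of rate $a$ for $S$ and of rate $b$ for $T$. For $i<J$, let $\omega_i$ be uniform on the diagonal of $U_i\times U_i$.

The $S$-marginal of $\omega_{il}$ depends only on $i$, and its $T$-marginal only on $l$. The measure $\omega_i$ has the same marginals as $\omega_{ii}$. By Eq.~(\ref{eq:density}), all these measures have bounded densities with respect to $P_\theta$, uniformly for $\theta$ near $\theta^\circ$. Their densities with respect to $P^\circ$ are $L^2$-continuous in $\theta$ at $\theta^\circ$.

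Put $c_{il}=\langle\psi,\one_{U_i\times U_l}\rangle$ and $c_i=\langle\psi,\one[S=T\in U_i]\rangle$, and define
\begin{equation}\label{eq:D}
D_\theta=\sum_{i,l\le J}c_{il}\,\omega_{il}+\sum_{i<J}c_i\,(\omega_i-\omega_{ii}).
\end{equation}

For (a), let $\mathcal P_j$ be the partition into the sets $U_i\times U_l$, with each bounded diagonal square split into its diagonal and its remainder. Then
\begin{equation*}
\psi'=dD_{\theta^\circ}/dP^\circ=w_j\cdot\E_{P^\circ}[\psi\mid\mathcal P_j],
\end{equation*}
where, on each cell, $w_j$ is the density of the corresponding measure $\omega$ with respect to $P^\circ$ conditioned on that cell. By Eq.~(\ref{eq:density}), $w_j=1+O(\eta)$ except on the remainders of the diagonal squares. There $w_j=O(1)$, and these remainders have total probability $O(\eta)$. The partitions are nested and generate the Borel sets, so $\E_{P^\circ}[\psi\mid\mathcal P_j]\to\psi$ in $L^2$. Hence $\norm{\psi'-\psi}\le\gamma$ for large $j$. Fix such a $j$ with $\eta<\tau'-\tau''$.

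For (b), summation by parts turns the first sum in Eq.~(\ref{eq:D}) into
\begin{equation*}
\sum_{i,l\le J}\langle\psi,\one_{Q_{i\eta,l\eta}}\rangle\,\big(\omega_{il}-\omega_{i-1,l}-\omega_{i,l-1}+\omega_{i-1,l-1}\big),
\end{equation*}
where a measure with index $-1$ is zero. The coefficient of term $(i,l)$ vanishes unless $\lambda^\circ(i\eta,l\eta)>\tau'$. In that case the term is balanced at $(\max(i-1,0)\eta,\max(l-1,0)\eta)$, where $\lambda^\circ>\tau'-\eta>\tau''$. In the second sum, Eq.~(\ref{eq:diag}) shows that $c_i=0$ unless $(i+1)\eta>\tau'$. In that case $\omega_i-\omega_{ii}$ is balanced at $(i\eta,i\eta)$, where $\lambda^\circ=i\eta>\tau''$.
\end{proof}

\end{document}
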